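\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,thm-restate,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Scale-Free Warm Starts for Minimum Cost Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polak and Zub showed how to turn a predicted flow with $\ell_1$ error $\eta$ into a maximum flow in $O(m\eta)$ time. For polynomially bounded integers, near-linear time algorithms leave little room for such speedups. For real data there is room, but the $\ell_1$ error carries no information. We give a warm start whose running time does not depend on the size of the errors at all. Given a minimum cost flow instance with real data and a primal-dual prediction, it finds an exact optimum in $\Ot(m\delta)$ expected time, where $\delta$ is the \emph{number of distinct values} among the errors. In particular, a simplex basis with $k$ wrong edges, feasible or not, leads to an optimum in $\Ot(mk^2)$ time, and in $\Ot(mk)$ time on planar graphs. Orlin's strongly polynomial algorithm takes $\Ot(m^2)$ time. A parallel version has depth $\Ot(\delta)$, although the problem is P-complete without predictions. The method extends to all linear programs with a totally unimodular matrix.
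\end{abstract}

\section{Introduction}

The minimum cost flow problem asks for the cheapest way to route supplies to demands in a network with $n$ nodes and $m$ edges. It generalizes maximum flow, assignment and shortest paths. It is often solved repeatedly on one network with changing data, and solvers are then started from an earlier solution or simplex basis.

Polak and Zub~\cite{PZ} gave a guarantee for such a warm start: a prediction at $\ell_1$ distance $\eta$ from a maximum flow can be repaired in $O(m\eta)$ time. They work with integers, and point out that their error measure loses its meaning once an instance can be rescaled. However, instances with polynomially bounded integers can now be solved from scratch in near-linear time~\cite{CKL,Wice}, so no prediction can speed them up by a polynomial factor.

The situation is different for large or real numbers. The best strongly polynomial bounds we know of for general networks are $O(mn)$ for maximum flow~\cite{Orlin13} and $\Ot(m^2)$ for minimum cost flow~\cite{Orlin93}, where $\Ot$ hides powers of $\log m$. With capacities written in binary, maximum flow is also P-complete~\cite{GSS}. Predictions thus have room to help exactly where the norm of the error stops being useful.

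Suppose that a prediction is off by arbitrary amounts, perhaps on most edges, but its structure is almost right. For example, it may come from a basis that is a few pivots away from an optimal one. Can it be repaired in near-linear time? We show that it can.

\subsection{Our results}

\begin{definition}
An instance of \emph{minimum cost flow} is a connected directed graph $G=(V,E)$ with demands $b\in\R^V$ and costs $c\in\R^E$. A \emph{flow} is a vector $x\in\R_{\ge0}^E$ with net inflow $b_v$ at each node $v$. Prices $y\in\R^V$ define \emph{reduced costs} $s_{uv}=c_{uv}+y_u-y_v$. A flow $x$ and reduced costs $s$ form an \emph{optimal pair} if $s\ge0$ and $x_es_e=0$ for all $e$.

A \emph{prediction} is any pair $(\hat x,\hat s)\in\R^E\times\R^E$. Let $\#(z)$ be the number of distinct entries of a vector $z$. The \emph{error} of the prediction with respect to an optimal pair $(x^*,s^*)$ is
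\[\delta=\#(x^*-\hat x)+\#(s^*-\hat s).\]
\end{definition}

We always assume that an optimal pair exists. Capacities are handled by the usual \emph{subdivision}~\cite{AMO}. An edge $uv$ of capacity $U$ becomes a new node $w$ of demand $U$ and two edges: $uw$, which carries the flow at the original cost, and $vw$, which carries the unused capacity for free. The demand of $v$ drops by $U$.

Arithmetic operations and comparisons take unit time. On rational inputs all numbers we compute have polynomial length.

\begin{restatable}{theorem}{thmmain}\label{thm:main}
Given a minimum cost flow instance and a prediction with error $\delta$, one can compute an optimal pair in $\Ot(m\delta)$ expected time. One can also compute it, with high probability, in polynomial work and $\Ot(\delta)$ parallel depth.
\end{restatable}

The algorithm does not need to know $\delta$, and the bound holds for whichever optimal pair makes $\delta$ smallest. The prediction need not satisfy any constraint. Since $\delta\le2m$, even a useless prediction gives Orlin's bound for capacitated networks, up to logarithmic factors.

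For maximum flow a primal prediction is enough.

\begin{restatable}{theorem}{thmmaxflow}\label{thm:maxflow}
Given a network with real capacities and any $\hat f\in\R^E$, one can compute a maximum flow in $\Ot(m\cdot\#(f^*-\hat f))$ expected time, or with high probability in polynomial work and $\Ot(\#(f^*-\hat f))$ depth. Here $f^*$ is any maximum flow.
\end{restatable}

For an integral vector $z$ we have $\#(z)\le2\sqrt{\|z\|_1}+1$, so a prediction that is good in the sense of~\cite{PZ} is good in ours. The converse is far from true: sending any wrong amount along a path of any length gives $\#(z)\le3$.

Next we turn to bases. A spanning tree $T$ determines a vector that meets the demands and vanishes off $T$, and reduced costs that vanish on $T$. The tree is \emph{optimal} if both are nonnegative. In a capacitated network a basis labels each edge as empty, full or a tree edge. If $k$ labels are wrong, then at most $k$ tree edges are wrong after subdivision.

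\begin{restatable}{theorem}{thmbasis}\label{thm:basis}
Let $k\ge1$. Given a spanning tree $T$ such that $|T\setminus T^*|\le k$ for some optimal tree $T^*$, one can compute an optimal pair in $\Ot(mk^2)$ expected time. If $G$ is planar, the time is $\Ot(mk)$.
\end{restatable}

So if \emph{any} sequence of polylogarithmically many pivots leads from $T$ to an optimum, we find an optimum in near-linear time. We do not find the sequence itself.

These theorems follow from a reduction to small integers, proved in Section~\ref{sec:warm}. It works for any linear program $\min\{c^\top x: Ax=b,\ x\ge0\}$ with a totally unimodular matrix $A$ with $m$ columns. Reduced costs are then $s=c-A^\top y$, and optimal pairs and $\delta$ are defined as before. A \emph{batch} is a set of independent linear programs, with $O(m)$ variables in total, whose data are integers of absolute value $m^{O(1)}$.

\begin{restatable}{theorem}{thmtu}\label{thm:tu}
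Given a linear program with a totally unimodular matrix and a prediction with error $\delta$, one can compute an optimal pair by solving $O(\delta\log^3m)$ batches. Between batches the algorithm only sorts, rounds and performs Gaussian elimination. A basis that differs from an optimal one in $k$ columns gives a prediction with $\delta\le2(k^2+k+1)$.
\end{restatable}

Finally, a good basis can be learned from very few samples, however large the numbers are. Consider a distribution over instances $I$ on a fixed graph, and fix a rule that selects an optimal tree $T^*(I)$.

\begin{restatable}{theorem}{thmlearn}\label{thm:learn}
Let $K=\min_T\mathbb{E}_I|T\setminus T^*(I)|^2$. Given the trees selected for $q$ independent samples, with probability at least $1-2^{-q}$ one obtains an algorithm that solves a fresh instance in $\Ot(qm(1+K))$ expected time.
\end{restatable}

\subsection{Related work}

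\paragraph{Flow algorithms.}
Chen et al.~\cite{CKL} solve minimum cost flow with polynomially bounded integers in $m^{1+o(1)}$ time, and a recent preprint of Wice~\cite{Wice} achieves $\Ot(m)$. We use the latter as a black box. With the former, our time bounds grow by a factor $m^{o(1)}$. Strongly polynomial algorithms for the problem begin with Tardos~\cite{Tardos85}. For maximum flow with real capacities, Dadush et al.~\cite{DOSV} improve on $O(mn)$ in structured networks, and Karczmarz and Pilarski~\cite{KP} obtain $\Ot(mn)$ work and $\Ot(m)$ depth.

\paragraph{Learning-augmented algorithms.}
Dinitz et al.~\cite{Dinitz} speed up weighted matching with predicted duals. Their approach was extended in~\cite{CSVZ,SO22}. For maximum flow, Davies et al.\ handle predictions that violate flow conservation~\cite{DMVW} and warm-start push-relabel~\cite{DVW}. These works, like~\cite{PZ}, measure how large the error is on integral instances. Predicted simplex bases have been studied experimentally, see~\cite{Parker}. We are not aware of an earlier strongly polynomial bound of the form $\Ot(m)\cdot k^{O(1)}$ for a basis with $k$ mistakes.

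\paragraph{Exact solutions from rounded instances.}
Our reduction builds on the method of Tardos~\cite{Tardos85,Tardos86}: solve a rounded instance, and use proximity to learn something about the exact optimum. Dadush, Natura and V\'egh~\cite{DNV} solve a program with $r$ rows and $m$ columns with $O(rm)$ approximate solves, and a feasibility problem with $O(r)$. Our Lemma~\ref{lem:prox} is a proximity bound of this familiar kind, and Section~\ref{sec:feas} follows their scheme of projecting, recursing and lifting. Working with layers of variables of similar magnitude goes back to Vavasis and Ye~\cite{VY}. The divide and conquer in Lemma~\ref{lem:sweep} is in the spirit of parametric flow algorithms~\cite{GGT}.

The bounds for these methods count variables, and a nearly correct prediction does not obviously reduce that count. The entries of $x^*$ can span $\Omega(m)$ orders of magnitude, which may appear only after cancellation between $\hat x$ and its error. Our contribution is a way to visit only $O(\delta\log m)$ orders of magnitude, without knowing which ones, and to make the primal and dual counts add rather than multiply.

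\section{Warm-starting with real data}\label{sec:warm}

\thmtu*

The claim about bases is proved in Section~\ref{sec:bases}. Here we fix an optimal pair $(x^*,s^*)$, which is used only in the analysis. We call the columns of $A$ edges, and assume $m\ge2$.

The algorithm maintains bounds $X_e\ge x^*_e$ and $S_e\ge s^*_e$, initially infinite. Its first step lowers them until every edge has $X_e=0$ or $S_e=0$. This settles complementarity, and leaves one primal and one dual feasibility problem. The second step solves those.

\subsection{Regular spaces}

Let $W=\ker A$. The set $\cP=\{x:Ax=b\}$ is a translate of $W$, and the set $\cD$ of all reduced cost vectors is a translate of $W^\perp$. Call $(x,s)$ \emph{complementary} if $x,s\ge0$ and $x_es_e=0$ for all $e$. The optimal pairs are the complementary pairs in $\cP\times\cD$.

Kernels of totally unimodular matrices are called \emph{regular spaces}. We use the following standard facts~\cite{Tutte,Minty,Schrijver}.

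\begin{enumerate}[label=(R\arabic*)]
\item\label{R:minor} The space $W^\perp$ is regular. For a partition $E=C\cup D\cup M$, the \emph{minor} $W'=\{w_M:w\in W,\ w_D=0\}$ is regular, and $W'^\perp=\{w_M:w\in W^\perp,\ w_C=0\}$. In a graph, this contracts $C$ and deletes $D$.
\item\label{R:dec} Each $w\in W$ is a sum of at most $m$ terms $\lambda g$ with $\lambda>0$ and $g\in W\cap\{0,\pm1\}^E$, where every nonzero $g_e$ has the sign of $w_e$.
\item\label{R:basis} Let $B$ be a \emph{basis}, that is, a maximal independent set of columns. Any values on $E\setminus B$ extend uniquely to a vector of $\cP$. For $w\in W$ and $e\in B$, the entry $w_e$ is a signed sum of the entries $w_{e'}$ for which $e'\notin B$ and $B-e+e'$ is a basis.
\item\label{R:paint} Let $F,Z\subseteq E$ be disjoint and $e\notin F\cup Z$. Exactly one of the following holds.
\begin{itemize}[nosep]
\item Some $g\in W$ has $g_e=1$, $g_Z=0$, and $g\ge0$ outside $F$.
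\item Some $h\in W^\perp$ has $h_e=1$, $h_F=0$, and $h\ge0$ outside $Z$.
\end{itemize}
The vector can be taken in $\{0,\pm1\}^E$. In the first case we call $e$ \emph{cyclic} for $(F,Z)$.
\item\label{R:farkas} The set $W+p$ contains a nonnegative vector if and only if $\ip hp\ge0$ for all $h\in W^\perp\cap\{0,1\}^E$. If $p,q$ are integral and both $W+p$ and $W^\perp+q$ contain nonnegative vectors, then $(W+p)\times(W^\perp+q)$ contains an integral complementary pair.
\end{enumerate}

By~\ref{R:minor} the primal and dual sides are symmetric, so we often argue for one only. When we work in a minor, $m$ still denotes the original number of edges.

The algorithm makes two kinds of \emph{calls} on a minor $W'$. An \emph{integer call} takes polynomially bounded integral $p,q$. It returns a polynomially bounded integral complementary pair in $(W'+p)\times(W'^\perp+q)$, or reports that there is none. A \emph{cycle call} finds the cyclic edges for given $(F,Z)$. This is also a linear program with small data: maximize $\sum_{e\notin F\cup Z}\min\{g_e,1\}$ over $g\in W'$ with $g_Z=0$ and $g\ge0$ outside $F$.

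Two complementary pairs $(x,s)$ and $(x',s')$ are \emph{$\nu$-close}, for $\nu>0$, if $x-x'$ is within $\ell_\infty$ distance $\nu$ of $W$ and $s-s'$ is within $\ell_\infty$ distance $\nu$ of $W^\perp$. In other words, they are optimal for nearby instances.

\begin{lemma}\label{lem:prox}
If $(x,s)$ and $(x',s')$ are $\nu$-close, then $\min\{x_e,s'_e\}\le2m\nu$ for every $e$.
\end{lemma}

\begin{proof}
Suppose that both numbers exceed $2m\nu$, so $x'_e=s_e=0$. Take $w\in W$ within $\nu$ of $x-x'$. Since $w_e>m\nu$, its decomposition~\ref{R:dec} has a term $\lambda g$ with $g_e=1$ and $\lambda>\nu$. Wherever $g=1$ we have $x>x'$, hence $s=0$. Wherever $g=-1$ we have $x'>x$, hence $s'=0$. So every summand of $\ip g{s-s'}$ is nonpositive, and $\ip g{s-s'}\le-s'_e<-2m\nu$. But $g$ is orthogonal to $W^\perp$, so $|\ip g{s-s'}|\le m\nu$.
\end{proof}

\begin{lemma}\label{lem:split}
Given a complementary pair $(x',s')$ and $\nu>0$, put $F=\{e:x'_e>2m\nu\}$ and $Z=\{e:s'_e>2m\nu\}$. Let $M_s$ consist of $F$ and the cyclic edges for $(F,Z)$, and let $M_x$ consist of all other edges. Every pair $(x,s)$ that is $\nu$-close to $(x',s')$ has $x\le3m^2\nu$ on $M_x$ and $s\le3m^2\nu$ on $M_s$.
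\end{lemma}

\begin{proof}
By Lemma~\ref{lem:prox}, $s\le2m\nu$ on $F$ and $x\le2m\nu$ on $Z$. Let $e$ be cyclic, with $g$ as in~\ref{R:paint}. Then $\ip gs\ge s_e-2m\nu|F|$. Since $s'_F=0$ and $g_Z=0$, also $\ip g{s'}\le2m\nu(m-|F|)$. Together with $\ip g{s-s'}\le m\nu$ this gives $s_e\le3m^2\nu$. For $e\in M_x\setminus Z$, argue symmetrically with the vector $h$ of~\ref{R:paint}.
\end{proof}

\subsection{Guessing the optimum from upper bounds}

This is the only place where the prediction is used. Store the distinct entries of $\hat x$ as keys in a balanced binary search tree. For every value $a$ occurring in $\hat x-x^*$, and every key $v$ on the search path of $a$, consider the number $|a-v|$. Do the same for $\hat s$ and $\hat s-s^*$. Let $\Gamma$ be the set of positive numbers obtained. Then
\[|\Gamma|=O(\delta\log m).\]
The algorithm knows the two trees, but not $\Gamma$. For $t\in[0,\infty]$, let $\gamma(t)$ be the largest element of $\Gamma\cup\{0\}$ that is at most $t$.

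\begin{lemma}\label{lem:guess}
Given bounds $X\ge x^*$, one can compute $\bar x\in\cP$ with $|\bar x_e-x^*_e|\le m\gamma(X_e)$ for every $e$. The same holds for a translate of a minor that contains the restriction of $x^*$, and on the dual side.
\end{lemma}

\begin{proof}
Fix $e$ and let $a=\hat x_e-x^*_e$. The interval $[\hat x_e-X_e,\hat x_e]$ contains $a$ and at least one key, namely $\hat x_e$. Let $v$ be a key in this interval that is closest to the root. Each proper ancestor of $v$ lies outside the interval, so it compares in the same way with $a$ and with $v$. Hence $v$ is on the search path of $a$. The number $\tilde x_e=\hat x_e-v$ differs from $x^*_e$ by $|a-v|$, which lies in $\Gamma\cup\{0\}$ and is at most $X_e$. So $|\tilde x_e-x^*_e|\le\gamma(X_e)$.

Choose a basis $B$ greedily in order of decreasing $X_e$, and let $\bar x\in\cP$ agree with $\tilde x$ outside $B$. For $e\in B$, by~\ref{R:basis}, $\bar x_e-x^*_e$ is a signed sum of errors $\tilde x_{e'}-x^*_{e'}$ with $B-e+e'$ a basis. The greedy choice gives $X_{e'}\le X_e$ for all these $e'$.
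\end{proof}

The guess may be worse than the prediction itself. What matters is that its accuracy improves at once to the next element of $\Gamma$ whenever the bound drops below the current one.

\subsection{First step: complementarity}

Put $P=45m^4$ and $Q=P^9$. The first step proceeds in rounds. A round begins by computing $\bar x\in\cP$ and $\bar s\in\cD$ with Lemma~\ref{lem:guess}. These stay fixed during the round, while $X$ and $S$ decrease. Write
\[\bar X_e=\max\{X_e,|\bar x_e|\},\qquad \bar S_e=\max\{S_e,|\bar s_e|\}.\]

\paragraph{Testing a pair of scales.}
A \emph{test} takes scales $\xi,\zeta>0$ and a partition $E=C\cup D\cup M$ with $\bar X\le\xi$ on $D$ and $\bar S\le\zeta$ on $C$. Let $W'$ be the corresponding minor. All operations below are entrywise.

\begin{enumerate}
\item Put $p=\lceil\bar x_M/\xi\rceil+2m$ and $q=\lceil\bar s_M/\zeta\rceil+2m$. Reject if some entry is below $-2Q$. Let $\Delta^x=\max\{p-2Q,0\}$ and $\Delta^s=\max\{q-2Q,0\}$.
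\item Make an integer call with $p-\Delta^x$ and $q-\Delta^s$. Reject if it finds no pair. Otherwise let $(x^\circ,s^\circ)$ be the pair.
\item Reject if $\min\{x^\circ_e+\Delta^x_e,\ s^\circ_e+\Delta^s_e\}>10m^2$ for some $e$. Otherwise, for each $e$, replace the smaller of these two numbers by zero. This gives a complementary pair $(x',s')$.
\item Accept, and return the partition $M=M_x\cup M_s$ that Lemma~\ref{lem:split} gives for $(x',s')$ and $\nu=15m^2$.
\end{enumerate}

\begin{lemma}\label{lem:test}
\begin{enumerate}[label=(\alph*),nosep]
\item If the test accepts, then $x^*\le P\xi$ and $|\bar x|\le P^{10}\xi$ on $M_x$, and $s^*\le P\zeta$ and $|\bar s|\le P^{10}\zeta$ on $M_s$.
\item If $|\bar x-x^*|\le Q\xi$ and $|\bar s-s^*|\le Q\zeta$ on $M$, then the test accepts, whichever pair the integer call returns.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $(x^*-\bar x)/\xi$ lies in $W$, and its entries on $D$ are at most $2$ in absolute value. In its decomposition~\ref{R:dec}, the terms that meet $D$ have total coefficient at most $2m$. Dropping them gives $w\in W'$ within $2m$ of $(x^*_M-\bar x_M)/\xi$. Hence
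\begin{equation}\label{eq:noise}
0\le p+w-x^*_M/\xi\le4m+1\le5m.
\end{equation}
The same holds for $q$ and $s^*_M/\zeta$, with a vector of $W'^\perp$.

(a) We have $x^\circ+\Delta^x\in W'+p$, and $x'$ is within $10m^2$ of this vector. By~\eqref{eq:noise} and its dual version, $(x^*_M/\xi,s^*_M/\zeta)$ is $15m^2$-close to $(x',s')$. Lemma~\ref{lem:split} gives the bounds on $x^*$ and $s^*$. An edge $e\in M_x$ is not in $F$, so $x'_e\le30m^3$, and therefore $\Delta^x_e\le30m^3$. Thus $-2Q\le p_e\le2Q+30m^3$, which implies $|\bar x_e|\le P^{10}\xi$. The set $M_s$ avoids $Z$, so the bound on $\bar s$ follows in the same way.

(b) Step 1 does not reject, since $p,q\ge-Q$. Put $x=x^*_M/\xi-\Delta^x$ and $s=s^*_M/\zeta-\Delta^s$. If $\Delta^x_e>0$, then
\[x_e=x^*_e/\xi-p_e+2Q\ge Q-2m-1>10m^2,\]
and likewise for $s$. So $(x,s)$ is nonnegative. It is complementary because $(x^*,s^*)$ is. In particular, no edge has both $\Delta^x_e>0$ and $\Delta^s_e>0$.

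By~\eqref{eq:noise}, the vector $p-\Delta^x+w$ is nonnegative and within $5m$ of $x$. The dual side is the same. By~\ref{R:farkas}, step 2 finds a pair $(x^\circ,s^\circ)$, and this pair is $5m$-close to $(x,s)$.

If $\Delta^x_e>0$, then $x_e>10m^2$, so Lemma~\ref{lem:prox} gives $s^\circ_e+\Delta^s_e=s^\circ_e\le10m^2$. The case $\Delta^s_e>0$ is symmetric. If both vanish, the minimum in step 3 is zero. So step 3 does not reject.
\end{proof}

\paragraph{Finitely many scales.}
Let $\mathcal V$ be the set of positive finite numbers among the $|\bar x_e|$ and $\bar X_e$ at the start of the round. Define $t_0=0$ and
\[t_i=\max\{Pt_{i-1},\ v/P^{10}\},\qquad\text{where } v=\min\{v'\in\mathcal V\cup\{\infty\}:v'>t_{i-1}\},\]
until $t_i=\infty$. The $i$-th \emph{band} is the set of real numbers in $(t_{i-1},t_i]$. Each $v$ is used at most $11$ times, so there are $O(m)$ bands.

Band $i$ is \emph{short} if $t_i=Pt_{i-1}$, and \emph{long} otherwise. Its \emph{level} is $\ell_i=t_i$ if it is short, and $\ell_i=t_{i-1}$ if it is long. The first band is long and has level $0$. Levels are nondecreasing, $\ell_{i+2}\ge P\ell_i$, and $\ell_i\le P\xi$ for all $\xi$ in band $i$. Define dual bands and their levels $\ell'_j$ in the same way.

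To \emph{probe} a cell $(i,j)$, call an edge \emph{active} if currently $\bar X_e>\ell_i$ and $\bar S_e>\ell'_j$. Let $M$ be the set of active edges. Split the others in any way such that $\bar X\le\ell_i$ on $D$ and $\bar S\le\ell'_j$ on $C$. Run the test with $\xi=t_i$ if band $i$ is short, and with any $\xi$ in the band if it is long. Choose $\zeta$ likewise. To \emph{apply} an accepted probe, set
\[X_e\leftarrow\min\{X_e,P\ell_i\}\ \text{ on } M_x,\qquad S_e\leftarrow\min\{S_e,P\ell'_j\}\ \text{ on } M_s.\]

A pair of scales $(\xi,\zeta)$ is \emph{good} if every edge that had $\bar X_e>\xi$ and $\bar S_e>\zeta$ at the start of the round satisfies $|\bar x_e-x^*_e|\le Q\xi$ and $|\bar s_e-s^*_e|\le Q\zeta$. A cell is good if its two bands contain a good pair. Increasing either coordinate of a good pair, or of a good cell, keeps it good.

\begin{lemma}\label{lem:probe}
Every probe of a good cell accepts. Applying an accepted probe of any cell $(i,j)$ keeps the bounds valid, and afterwards every edge satisfies
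\begin{equation}\label{eq:applied}
\big(X_e\le P\ell_i\text{ and }\bar X_e\le P^{10}\ell_i\big)\quad\text{or}\quad\big(S_e\le P\ell'_j\text{ and }\bar S_e\le P^{10}\ell'_j\big).
\end{equation}
\end{lemma}

\begin{proof}
Fix $C,D,M$. We first show that the choice of $\xi$ in a long band does not matter. No element of $\mathcal V$ lies in $(t_{i-1},P^{10}t_i)$. So each edge has either $|\bar x_e|/\xi<1$ throughout the band, or $|\bar x_e|/\xi\ge P^{10}$ throughout the band. In the first case $p_e$ is constant. In the second, either step 1 rejects, or $p_e-\Delta^x_e=2Q$ and $\Delta^x_e>30m^3$. Thus the integer call is the same for all $\xi$ in the band. Given its answer, so are the verdict, the sets $F$ and $Z$, and the partition. The same is true for $\zeta$.

For a long band we may therefore let $\xi$ tend to $\ell_i$ in Lemma~\ref{lem:test}(a). For a short band $\xi=\ell_i$ already. Together with the dual statement, this proves validity and~\eqref{eq:applied} for active edges. The other edges satisfy~\eqref{eq:applied} by definition.

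Now let the cell contain a good pair $(\xi,\zeta)$. If a band is short, raise the corresponding scale to the top of the band. The pair stays good, and the probe behaves as the test at $(\xi,\zeta)$. An active edge had $\bar X_e>\ell_i$ at the start of the round. It then had $\bar X_e>\xi$, because either $\xi=\ell_i$ or the band contains no element of $\mathcal V$. Similarly it had $\bar S_e>\zeta$. So Lemma~\ref{lem:test}(b) applies.
\end{proof}

\paragraph{Handling all scales at once.}
The algorithm does not know which cells are good, and a cell that is not good may still accept. Nevertheless it can obtain the effect of all good cells. The following procedure makes up the rest of the round.

\begin{lemma}\label{lem:sweep}
With $O(\log^2m)$ batches one can lower the bounds so that, for every good cell $(i,j)$, every edge has $X_e\le P\ell_i$ or $S_e\le P\ell'_j$.
\end{lemma}

\begin{proof}
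We process boxes of cells in generations, starting from the box of all cells and discarding empty boxes. For a box $[i_1,i_2]\times[j_1,j_2]$, let $i=\lfloor(i_1+i_2)/2\rfloor$ and probe $(i,j_2)$. If it rejects, the box has the single child $[i+1,i_2]\times[j_1,j_2]$, which contains all its good cells.

Otherwise, use binary search to find $j\in[j_1,j_2]$ such that $(i,j)$ accepts, and either $j=j_1$ or $(i,j-1)$ rejects. Then find $h\in[i_1,i]$ such that $(h,j)$ accepts, and either $h=i_1$ or $(h-1,j)$ rejects. Neither search needs acceptance to be monotone. Apply the probe of $(h,j)$ at the end of the generation, and create the children
\[[i_1,h-1]\times[j+1,j_2]\qquad\text{and}\qquad[i+1,i_2]\times[j_1,j-1].\]

Let $(i',j')$ be a good cell of the box. If $j'<j$, then $(i,j-1)$ is not good, so $i'>i$ and the cell is in the second child. If $j'\ge j$ and $i'<h$, then $(h-1,j)$ is not good, so $j'>j$ and the cell is in the first child. Otherwise $i'\ge h$ and $j'\ge j$, and~\eqref{eq:applied} gives the claim for this cell.

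There are $O(\log m)$ generations, and each box makes $O(\log m)$ probes. It remains to bound the total size of the probes in one generation. Call an edge active in a box if it is active for the corner $(i_1,j_1)$. This includes the active edges of all probes in the box.

Number the boxes of a generation $\mathcal B_1,\mathcal B_2,\dots$ so that their ranges of $i$ are disjoint and increasing. Their ranges of $j$ are then disjoint and decreasing. The lowest common ancestor of $\mathcal B_a$ and $\mathcal B_{a+1}$ has applied a cell $(h,j)$ lying strictly between them in both coordinates. Boxes numbered at least $a+20$ have $i_1\ge h+20$, and hence $\ell_{i_1}\ge P^{10}\ell_h$. Boxes numbered at most $a-19$ have $\ell'_{j_1}\ge P^{10}\ell'_j$. By~\eqref{eq:applied}, no edge is active in boxes of both kinds. So each edge is active in at most $40$ boxes of the generation, and one call from each box makes a batch.
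\end{proof}

\paragraph{Counting the rounds.}
Say that $(\alpha,\beta)\in[0,\infty]^2$ is \emph{cleared} if every edge has $X_e\le\alpha$ or $S_e\le\beta$. The first step ends when $(0,0)$ is cleared.

\begin{lemma}\label{lem:round}
Let $0\le\alpha,\beta<\infty$. Suppose that at the start of a round every edge with $X_e>\alpha$ and $S_e>\beta$ has $\gamma(X_e)\le Q\alpha$ and $\gamma(S_e)\le Q\beta$. Then $(P^3\alpha,P^3\beta)$ is cleared after the round.
\end{lemma}

\begin{proof}
Let $\xi=P\alpha$ if $\alpha>0$, and let $\xi$ be in the first band if $\alpha=0$. Choose $\zeta$ likewise. By Lemma~\ref{lem:guess}, $\bar X_e\le(m+1)X_e$ at the start of the round, so $\bar X_e>\xi$ implies $X_e>\alpha$. Similarly $\bar S_e>\zeta$ implies $S_e>\beta$. An edge with both properties has $|\bar x_e-x^*_e|\le mQ\alpha\le Q\xi$, and likewise $|\bar s_e-s^*_e|\le Q\zeta$. So $(\xi,\zeta)$ is good. Its cell has levels at most $P^2\alpha$ and $P^2\beta$, and Lemma~\ref{lem:sweep} finishes the proof.
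\end{proof}

\begin{lemma}\label{lem:rounds}
The first step ends after at most $8|\Gamma|+1$ rounds.
\end{lemma}

\begin{proof}
Let $\rho=P^3$, so that $Q=\rho^3$. For each $u\in\Gamma$, take the least power of $\rho$ with integer exponent that is at least $u$, and the three powers just below it. Let $\lambda_1<\dots<\lambda_L$ be all the powers taken, so $L\le4|\Gamma|$. Put $\lambda_i=0$ for $i\le0$ and $\lambda_i=\infty$ for $i>L$. For all $i$,
\begin{equation}\label{eq:lambda}
\rho\lambda_i\le\lambda_{i+1}\qquad\text{and}\qquad\gamma(\lambda_{i+3})\le Q\lambda_i.
\end{equation}
The first inequality is clear. For the second, let $u\in\Gamma$ with $u\le\lambda_{i+3}$, and let $\lambda_r$ be the least power of $\rho$ that is at least $u$. Then $r\le i+3$, and $u\le\lambda_r=Q\lambda_{r-3}\le Q\lambda_i$.

We claim that after $t$ rounds $(\lambda_i,\lambda_j)$ is cleared whenever $i+j>2L-t$. For $t=0$ one of the two numbers is infinite. Assume the claim for $t$. Since bounds never grow, it is enough to consider $i+j=2L-t$ with $i,j\le L$.

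Both $(\lambda_{i+2},\lambda_{j-1})$ and $(\lambda_{i-1},\lambda_{j+2})$ are cleared. So an edge with $X_e>\lambda_{i-1}$ and $S_e>\lambda_{j-1}$ has $X_e\le\lambda_{i+2}$ and $S_e\le\lambda_{j+2}$. By~\eqref{eq:lambda}, Lemma~\ref{lem:round} applies to $(\lambda_{i-1},\lambda_{j-1})$. The next round clears $(\rho\lambda_{i-1},\rho\lambda_{j-1})$, and hence $(\lambda_i,\lambda_j)$. This proves the claim. Now take $t=2L+1$ and $i=j=0$.
\end{proof}

\subsection{Second step: feasibility}\label{sec:feas}

Let $E_0=\{e:X_e=0\}$. We look for a nonnegative $x\in\cP$ that vanishes on $E_0$, and a nonnegative $s\in\cD$ that vanishes outside $E_0$. Any such vectors form an optimal pair, and $x^*,s^*$ show that they exist.

We describe the search for $x$. The vector $\bar x$ that Lemma~\ref{lem:guess} gives for the final bounds vanishes on $E_0$. So the vectors of $\cP$ vanishing on $E_0$ form a known translate of a minor, and we can use the next lemma with $X=\infty$.

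\begin{lemma}\label{lem:feas}
Let $\cP'$ be a translate of a minor $W'$ on edges $E'$ with $x^*_{E'}\in\cP'$. Given $X\in[0,\infty]$ with $x^*_e\le X$ for all $e\in E'$, one can find a nonnegative vector in $\cP'$ with $O(|\Gamma|)$ calls.
\end{lemma}

\begin{proof}
We start with an observation. Suppose that $p$ is integral, $p\ge-4m^3$, and $W'+p$ contains a nonnegative vector. By the criterion in~\ref{R:farkas}, so does $W'+\min\{p,4m^4\}$. Hence one integer call, with $q=0$, finds $w\in W'$ with $p+w\ge0$. We call this \emph{repairing} $p$.

The algorithm is recursive. Compute $\bar x\in\cP'$ by Lemma~\ref{lem:guess}, and return it if it is nonnegative. Otherwise let $\mu=-\min_e\bar x_e$, so $0<\mu\le m\gamma(X)$, and put $\xi=\mu/(4m^3)$. Since $W'+\bar x/\xi$ contains $x^*_{E'}/\xi$, we can repair $\lceil\bar x/\xi\rceil$. This gives $z=\bar x+\xi w\in\cP'$ with $z\ge-\xi$.

Let $F=\{e:z_e>2m\xi\}$, and let $N$ be the set of edges outside $F$ that are not cyclic for $(F,\emptyset)$. By~\ref{R:paint}, $N$ is the union of the supports of all $h\in W'^\perp\cap\{0,1\}^{E'}$ with $h_F=0$. If $y\in\cP'$ is nonnegative on $N$, and $h_e=1$ for such an $h$, then
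\begin{equation}\label{eq:cut}
y_e\le\ip hy=\ip hz\le2m^2\xi.
\end{equation}
In particular $x^*\le2m^2\xi\le\gamma(X)/2$ on $N$. Recurse on the projection of $\cP'$ to $N$, with the bound $2m^2\xi$. The value of $\gamma$ strictly decreases, so the recursion has depth at most $|\Gamma|+1$.

The recursion returns $y_N\ge0$, which we extend to $y\in\cP'$. Choose a basis $B$ with as few edges in $N$ as possible. Prescribe $y_N$ on $N\setminus B$ and $z$ on $E'\setminus(N\cup B)$. By~\ref{R:basis} and the choice of $B$, the entries on $N\cap B$ depend only on those on $N\setminus B$, so the result does extend $y_N$. By~\ref{R:basis} and~\eqref{eq:cut}, $\|y-z\|_\infty\le3m^3\xi$. Hence $y\ge-4m^3\xi$.

It remains to repair $\lfloor y/\xi\rfloor$ and return $y+\xi w\ge0$. To see that this is possible, take any $h\in W'^\perp\cap\{0,1\}^{E'}$. If $h_F=0$, then $h$ is supported on $N$, where $\lfloor y/\xi\rfloor\ge0$. Otherwise $\ip hy=\ip hz\ge2m\xi-m\xi$, and rounding $y/\xi$ down loses at most $m$. In both cases $\ip h{\lfloor y/\xi\rfloor}\ge0$, as~\ref{R:farkas} requires.
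\end{proof}

By Lemmas~\ref{lem:sweep},~\ref{lem:rounds} and~\ref{lem:feas}, the two steps use $O((|\Gamma|+1)\log^2m)=O(\delta\log^3m)$ batches. This proves the first part of Theorem~\ref{thm:tu}.

\subsection{Running time analysis}

\thmmain*

\begin{proof}
Let $A$ be the incidence matrix of $G$. Minors are then graph minors, and bases are spanning forests. Bases for $W^\perp$ are their complements. So Lemma~\ref{lem:guess} and the extension in Lemma~\ref{lem:feas} take $\Ot(m)$ time. An edge is cyclic if it lies on a directed cycle once $Z$ is deleted and $F$ is made bidirectional, so a cycle call is a computation of strongly connected components.

For integer calls we use~\cite[Theorem~2.1]{Wice}. On a multigraph with $n'$ nodes, $m'$ edges, and integral capacities, costs and demands bounded by $U$, it finds an integral minimum cost flow with integral prices certifying optimality, or certifies infeasibility, in $(n'+m')\log^{O(1)}(n'+U)$ expected time. We give it the net inflows of $p$ as demands, $q$ as costs, and $\|p\|_1+1$ as every capacity. If the call has a solution, then some optimal flow is supported on a forest and saturates no edge. Optimal prices are complementary to every optimal flow, so all returned reduced costs are nonnegative. Conversely, if they are nonnegative, the output solves the call.

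In Lemma~\ref{lem:sweep}, each box keeps the minor on its active edges, without isolated nodes, and builds it from the minor of its parent. Earlier deletions and contractions remain permissible, because the levels of the corner only grow and the bounds only shrink. A probe thus takes time near-linear in the size of its box's minor. A round has $O(m)$ boxes, so it takes $\Ot(m)$ expected time, and the total is $\Ot(m\delta)$.

We only round numbers of polynomial magnitude, which binary search can do. For larger entries in a test it is enough to know that $\Delta^x_e$ or $\Delta^s_e$ exceeds $30m^3$. The vectors we compute are linear combinations of the input numbers with rational coefficients of polynomial length. Each bound is the absolute value of such a number times a power of $P$ with polynomially bounded exponent. So rational inputs lead to numbers of polynomial length.

For the parallel version, an integer call reduces in the standard way to minimum weight perfect matching with polynomial size and weights, which is in RNC~\cite{MVV}. Prices are distances in the residual graph. Distances, strongly connected components, sorting and spanning forests are in NC. So is the computation of the bands: each positive finite $t_i$ equals $vP^a$ for some $v\in\mathcal V$ and $|a|=O(m)$, so we can compute the successor of every such number and use pointer jumping. Each batch therefore takes polynomial work and polylogarithmic depth.
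\end{proof}

\section{Predicted flows and predicted bases}\label{sec:bases}

\thmmaxflow*

\begin{proof}
Give all edges cost zero and subdivide them. Add an uncapacitated edge of cost $-1$ from the sink to the source. For an edge $e$ of capacity $U$, predict $\hat f_e$ and $U-\hat f_e$ on its two halves. Predict zero on the new edge, and $\hat s=0$. The flow $f^*$ yields an optimal $x^*$ with $\#(x^*-\hat x)\le2\#(f^*-\hat f)+1$.

Take a minimum cut. Assign price $0$ to its source side and $1$ to its sink side, and give each subdivision node the smaller price of its two neighbors. The reduced costs lie in $\{0,1\}$ and are complementary to $x^*$. So $\delta\le2\#(f^*-\hat f)+3$, and Theorem~\ref{thm:main} applies.
\end{proof}

\thmbasis*

\begin{proof}
Let $(\hat x,\hat s)$ and $(x^*,s^*)$ be the pairs determined by $T$ and $T^*$. The difference $x^*-\hat x$ is a signed circulation on $T\cup T^*$, which is a tree with at most $k$ extra edges. Repeatedly remove nodes of degree one from this graph, and then suppress nodes of degree two. At most $3k$ edges remain. Each stands for a path along which the circulation has constant absolute value, and the circulation vanishes on removed edges. So $\#(x^*-\hat x)\le6k+1$.

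The prices of the two trees differ by a constant on each of the at most $k+1$ components of $T\cap T^*$. Hence $s^*_{uv}-\hat s_{uv}$ depends only on the components of $u$ and $v$, and vanishes if they coincide. This gives $\#(s^*-\hat s)\le k(k+1)+1$. If $G$ is planar, contracting the components leaves a planar graph, so only $O(k)$ pairs of components are adjacent. Now apply Theorem~\ref{thm:main}.
\end{proof}

It remains to prove the last claim of Theorem~\ref{thm:tu}. We may assume that $A$ has full row rank. Let $B$ be the predicted basis, $B^*$ an optimal one, and $J=B^*\setminus B$. Then $x^*-\hat x=Hx^*_J$, where $H$ has the rows $-A_B^{-1}A_J$ on $B$, an identity matrix on $J$, and zero rows elsewhere. The matrix $H$ is totally unimodular and has $k$ columns. By a theorem of Heller~\cite{Heller}, such a matrix has at most $k^2+k+1$ distinct rows. This bounds $\#(x^*-\hat x)$, and the dual side is symmetric. \qed

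\section{Learning a prediction}

\thmlearn*

\begin{proof}
We use the folklore fact that a random sample is an approximate median. The function $d(T,T')=|T\setminus T'|$ is a metric on spanning trees. Let $T_0$ attain $K$, and let $T_1,\dots,T_q$ be the sampled trees. By Markov's inequality, each satisfies $d(T_i,T_0)^2\le2K$ with probability at least $1/2$. So with probability at least $1-2^{-q}$ some $T_i$ does, and for that tree
\[\mathbb{E}_I\,d(T_i,T^*(I))^2\le2d(T_i,T_0)^2+2K\le6K.\]
Interleave $q$ runs of the algorithm of Theorem~\ref{thm:basis}, one from each sampled tree, and stop when the first finishes.
\end{proof}

As in~\cite{PZ}, the benchmark refers to a fixed choice among the optimal solutions. Sakaue and Oki~\cite{SO23} explain why competing with the nearest optimal solution is a different problem.

\section{Limitations and open problems}

\paragraph{Dependence on the basis error.}
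On general graphs we obtain $\Ot(mk^2)$, and we were not able to reach $\Ot(mk)$. The loss is on the dual side, where $k+1$ price errors can create about $k^2$ errors in the reduced costs.

\paragraph{Other kinds of error.}
Independent noise on every entry of a prediction gives $\delta=\Theta(m)$, however small the noise is. For noisy data one should predict a basis instead, and we leave open which distributions have a basis with small expected error. Also, $k$ augmentations along arbitrary overlapping cycles can create exponentially many error values. Is $\Ot(m)\cdot k^{O(1)}$ time possible for such predictions?

\paragraph{Practicality.}
The integer calls use numbers of magnitude about $m^{36}$. We have not tried to optimize the constants or the logarithmic factors, and the algorithm as described is not meant for implementation.

\end{document}
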